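\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\tsmr}{\mathrm{TSMR}}

\begin{document}
\title{On the Number of Ballots Needed by the\\ Two-Stage Majoritarian Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The amendment rule and the successive rule choose among $m$ candidates with at most $m-1$ yes/no ballots. Yang left open whether the two-stage majoritarian rule (TSMR) can be run equally fast. We show that for sincere voters it cannot, even if the chair may adaptively put any question to each voter and learns the exact tallies. With $n\ge2$ voters, deterministic procedures need $\Theta(\min\{m^2,\,nm\log m/\log n\})$ ballots, and exactly $\binom m2$ once $n$ is large enough in terms of~$m$. The exact bound follows from a general theorem: for every rule that depends only on the majority tournament, in a large enough electorate, arbitrary ballots do not save a single round over pairwise comparisons, with or without randomization. For an odd number of sophisticated voters the answer is reversed: for $m\ge3$, the minimum height of a voting tree that implements TSMR on all tournaments is exactly~$m$.
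\end{abstract}

\section{Introduction}
Parliaments rarely collect rankings. They decide through a series of yes/no ballots, and each ballot takes time on the floor. The two classical sequential rules suit this format. The amendment rule asks, $m-1$ times, whether the next candidate should replace the current one. The successive rule asks, at most $m-1$ times, whether the current candidate is better than all later ones.

Horan and Sprumont~\cite{HS} introduced the \emph{two-stage majoritarian rule} (TSMR), which satisfies consistency axioms that the classical rules violate. It shortlists the candidates that are beaten by none of their predecessors in the agenda, and elects the last shortlisted one. Yang~\cite{Yang} showed that TSMR is comparable to the classical rules in its computational resistance to strategic behavior. Yang's algorithm for the winner, however, builds the entire majority graph, which corresponds to $\binom m2$ ballots. The conclusion of~\cite{Yang} identifies implementation as an obstacle to the use of TSMR, and leaves open whether linearly many simple rounds suffice.

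If every ballot compares two candidates, a short adversary argument shows that they do not (Lemma~\ref{lem-cmp}). This does not settle the question. The successive rule already uses ballots of another kind, and a tally says far more than which side has won. A chair could try to extract many arcs of the majority graph from one tally, as in coin-weighing puzzles. We therefore allow any yes/no question about a voter's ranking, even a different question for each voter.

We prove the following results, which are collected in Table~\ref{tab}.
\begin{enumerate}
\item[(1)] For every rule that depends only on the majority tournament, every error probability, and all sufficiently large~$n$, the optimal number of ballots \emph{equals} the optimal number of pairwise majority comparisons. For deterministic procedures, the threshold on $n$ is $m^{O(m^4)}$.
\item[(2)] Hence, in sufficiently large electorates, TSMR needs exactly $\binom m2$ ballots: building the whole majority graph cannot be improved by even one ballot. Procedures that err with probability at most $\epsilon<1/2$ still need $(\frac12-\epsilon)\binom m2$ ballots.
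\item[(3)] For all $n,m\geq2$, we determine the deterministic number of ballots up to a constant factor. It is superlinear already for two voters, and quadratic as soon as $n\ge m$. It remains superlinear if individual answers are recorded.
\item[(4)] These bounds concern sincere voters. With an odd number of sophisticated voters, TSMR can be run in $m$ ballots, by holding motions to strike candidates from the end of the agenda and then applying the successive procedure. For $m\geq 3$, no voting tree that works for all tournaments is shorter.
\end{enumerate}

\begin{table}[ht]
\caption{The worst-case number of ballots for TSMR with $m$ candidates and $n$ voters. With sincere voters, $m-1$ ballots suffice for the amendment rule and the successive rule.}
\label{tab}
\centering\footnotesize
\begin{tabular}{llll}\toprule
setting & restriction & number of ballots & \\ \midrule
sincere, tallies, deterministic & $n\ge n_0(m)$ & $\binom m2$ & Cor.~\ref{cor-main}\\
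sincere, tallies, error $\epsilon$ & $n\ge n_0(m,\epsilon)$ & at least $(\frac12-\epsilon)\binom m2$ & Cor.~\ref{cor-main}\\
sincere, tallies, deterministic & $n\ge2$ & $\Theta(\min\{m^2,\,nm\log m/\log n\})$ & Thm.~\ref{thm-all}\\
sincere, roll calls, deterministic & $n\ge2$ & $\Theta(m\log m)$ & Cor.~\ref{cor-roll}\\
sophisticated, one tree for all odd $n$ & $m\ge3$ & $m$ & Thm.~\ref{thm-tree}\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
Lower bounds on the number of pairwise comparisons are known for several tournament problems. Finding a Condorcet winner, or reporting that there is none, takes exactly $2m-\lfloor\log m\rfloor-2$ comparisons~\cite{BRS,Procaccia}, and many tournament solutions take $\Omega(m^2)$~\cite{Dey}. Our first result extends all such bounds to arbitrary ballots in large electorates. Halpern, Hossain, and Tucker-Foltz~\cite{HHT} studied queries that return the distribution of rankings over a few candidates. Their bounds, for scoring rules and single transferable vote, rely on the limited number of candidates in a query, whereas our ballots may involve all candidates. Communication complexity~\cite{CS,PDL} counts the bits sent by individual voters rather than the number of tallies.

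Technically, our first result is a lifting theorem. The closest ones we know concern parity decision trees. They are due to Chattopadhyay, Mande, Sanyal, and Sherif~\cite{CMSS} and to Beame and Koroth~\cite{BK}; see~\cite{BI} for the randomized case. From~\cite{CMSS,BK} we take the idea of using row reduction to charge each query to one block of variables. These theorems do not cover tallies: a parity can be repaired by changing one bit, but an integer sum cannot. To repair sums, we use margins of widely separated magnitudes, a device familiar from lower bounds for linear decision trees~\cite{DM}. Our third result uses the rank method~\cite{MS} and a random coin-weighing argument in the style of~\cite{ER,GK}.

Sophisticated voting on binary trees goes back to~\cite{Farquharson,MN,Miller}. For the question of which rules trees can implement, see~\cite{Horan13,Horan21,IIL}. Our contribution here is the exact height needed for TSMR, not the mere existence of a tree.

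\subsection{Organization}
Section~\ref{sec-pre} sets up the model. Section~\ref{sec-sincere} treats sincere voters, first in large electorates and then in electorates of any size. Section~\ref{sec-soph} treats sophisticated voters, and Section~\ref{sec-con} lists open questions. Two auxiliary lemmas, marked with~$\bigstar$, are proved in the appendix.

\section{Preliminaries}
\label{sec-pre}
We write $[i]=\{1,\dots,i\}$. Logarithms are binary. For a set $S$, we use $\overrightarrow S$ for a fixed order on $S$ and $\overleftarrow S$ for the opposite order.

\subsection{Elections and Majority Graphs}
The candidate set is $C=\{c_1,\dots,c_m\}$, where $m\geq2$, and the agenda is $(c_1,\dots,c_m)$. Throughout, $N=\binom m2$. A \emph{profile} is a list $V=(\succ_1,\dots,\succ_n)$ of linear orders on~$C$, called votes. The \emph{majority tournament} $T_V$ is defined as follows. For $i<j$, it has the \emph{forward} arc $c_i\to c_j$ if more than $n/2$ voters prefer $c_i$ to $c_j$, and the \emph{backward} arc $c_j\to c_i$ otherwise. For odd $n$, this is the usual majority graph.

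\begin{observation}
\label{obs-pad}
Profiles with an even number $n'\le n$ of votes can be extended to $n$ votes by a fixed list of votes, without changing their majority tournaments.
\end{observation}

Indeed, add pairs of opposite votes and, if $n$ is odd, one vote $c_m\cdots c_1$. All margins are even before this last vote, so it only breaks ties, and it breaks them backward.

\subsection{Voting Rules}
A \emph{tournament rule} $f$ maps tournaments on $C$ to a finite set of outcomes. Its outcome on $V$ is $f(T_V)$. A candidate $c_j$ is a \emph{source} if no forward arc enters it, i.e., if $c_j\to c_i$ for all $i<j$. Thus $c_1$ is always a source. \textbf{TSMR} is the tournament rule that elects the source with the largest index. This agrees with the definition in~\cite{Yang}, also when there are ties.

\subsection{Problem Formulations}
A \emph{ballot} is a list $(Q_1,\dots,Q_n)$ of sets of linear orders on $C$. A sincere voter $i$ answers yes if and only if ${\succ_i}\in Q_i$. The \emph{tally} is the number of yes answers. A \emph{procedure} is a decision tree whose internal nodes hold ballots and branch on their tallies, and whose leaves hold outcomes. Its \emph{length} is its height, and its \emph{transcript} on $V$ is the sequence of tallies it observes. A procedure may depend on $n$ and~$m$, and need not be efficiently computable.

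A randomized procedure of length $t$ is a distribution over procedures of length at most~$t$. Let $\bal_\epsilon(f,n)$ be the minimum length of a randomized procedure that outputs $f(T_V)$ with probability at least $1-\epsilon$ on every profile $V$ of $n$ votes.

A \emph{comparison} reveals the direction of one arc of a tournament. Let $\cmp_\epsilon(f)$ be the minimum worst-case number of comparisons of a randomized algorithm that outputs $f(T)$ with probability at least $1-\epsilon$ on every tournament~$T$. For $\epsilon=0$, both quantities equal their deterministic versions. A comparison can be made by one ballot, so
\[\bal_\epsilon(f,n)\le\cmp_\epsilon(f)\le N.\]

\section{Sincere Voters}
\label{sec-sincere}
We start with the easy case in which only comparisons are allowed.

\begin{lemma}
\label{lem-cmp}
We have $\cmp_0(\tsmr)=N$, and $\cmp_\epsilon(\tsmr)\ge(\frac12-\epsilon)N$ for $0\le\epsilon<\frac12$.
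\end{lemma}

\begin{proof}
Call the pairs $\{c_i,c_j\}$ with $i<j$ \emph{column} $j$. An adversary answers ``backward'' unless the pair is the last unasked one of its column, in which case it answers ``forward''. These answers are consistent with $c_1$ being the only source. While a column $j\ge2$ has an unasked pair, they are also consistent with $c_j$ being a source. This proves the first claim.

For the second, choose one pair from each column $j\geq2$, uniformly and independently. Let $T$ have forward arcs exactly on the chosen pairs, so that $c_1$ wins. Independently, draw $J$ with $\Pr[J=j]=(j-1)/N$, and obtain $T'$ by reversing the chosen arc of column~$J$. Then $c_J$ wins in~$T'$.

Consider a deterministic algorithm that makes at most $t$ comparisons, none repeated. Let $q_j$ be the probability that, on $T$, it asks the chosen pair of column~$j$. Fix the choices in the other columns. As long as it hears ``backward'' in column $j$, the algorithm follows a fixed sequence of $k\le j-1$ pairs of that column. It finds the chosen pair with probability $k/(j-1)$, and its expected number of comparisons in the column is at least $\sum_{i=1}^k(1-\frac{i-1}{j-1})\ge k/2$. Hence $t\ge\frac12\sum_j(j-1)q_j$, and the algorithm asks the reversed pair with probability at most $2t/N$. If it does not ask this pair, it gives the same output on $T$ and~$T'$. Its two error probabilities thus sum to at least $1-2t/N$. Averaging over the coins of a randomized algorithm gives $2\epsilon\ge1-2t/N$.
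\end{proof}

\subsection{Large Electorates}
We now show that, on suitably chosen profiles, whatever a chair sees in $t$ ballots can be reproduced from $t$ comparisons.

\begin{theorem}
\label{thm-sim}
Let $0<\delta\le\frac12$. There is $n_0=(N!/\delta)^{O(N)}$ such that, for every $n\ge n_0$, one can assign to each tournament $T$ a distribution $\mu_T$ on profiles $V$ of $n$ votes with $T_V=T$, with the following property. For every procedure $\Pi$ of length $t\le N$, there is a randomized algorithm making at most $t$ comparisons whose output on every $T$ is within total variation distance $\delta$ of the transcript of $\Pi$ on $V\sim\mu_T$.
\end{theorem}

The algorithm runs $\Pi$ on an invented profile in which all arcs are backward. Before each ballot, it looks up at most one true arc, and corrects the profile without changing any earlier tally. A correction disturbs only margins that live on much larger scales. Corrections are also injective, which keeps the profile almost uniformly distributed.

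\begin{proof}
Set $H=N!$ and $\Lambda=\lceil8N^2H/\delta\rceil$, and let
\[L_e=\Lambda^{N+1-e}\ \ (e\in[N]),\qquad L=L_1,\qquad\beta=\frac{\delta}{64N^2L\,10^N},\qquad Y=\frac{9^N}{\beta^2}.\]
Choose an even integer $M\ge Y$ with
\begin{equation}
\label{eq-M}
2N(NM+1)^{3N}\exp(-2M/Y)\le\delta/4.
\end{equation}
As $N$ and $\log(1/\delta)$ are $O(\log Y)$, we can take $M=O(Y^2)$. Then $n_0=2NM$ is $(N!/\delta)^{O(N)}$.

\medskip\noindent\textbf{Step 1: the profiles.}
Number the pairs of candidates by $[N]$. Let pair $e$ be $\{c_i,c_j\}$ with $i<j$, and let $R=C\setminus\{c_i,c_j\}$. \emph{Block} $e$ consists of the following votes:
\begin{itemize}
\item for each $\ell\in[M]$, a vote that is $c_i\,c_j\,\overrightarrow R$ if $z_{e,\ell}=1$, and $c_j\,c_i\,\overrightarrow R$ if $z_{e,\ell}=0$;
\item $M/2$ votes $\overleftarrow R\,c_i\,c_j$ and $M/2$ votes $\overleftarrow R\,c_j\,c_i$.
\end{itemize}
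We extend these to $n$ votes by Observation~\ref{obs-pad}, and identify the profile with $z\in\{0,1\}^{N\times M}$. Put $x_e(z)=\sum_\ell z_{e,\ell}-M/2$. Block $e$ contributes $2x_e(z)$ to the margin of $c_i$ over $c_j$, and nothing to any other margin. Hence arc $e$ is forward if and only if $x_e(z)\ge1$.

Encode $T$ by $s\in\{0,1\}^N$, where $s_e=1$ means that arc $e$ is forward. Let $Z_s$ consist of those $z$ for which, for every~$e$,
\[x_e(z)\in[-L_e,-1]\ \text{ if }s_e=0,\qquad x_e(z)\in[1,L_e]\ \text{ if }s_e=1.\]
Let $\mu_T$ be uniform on $Z_s$, and write $Z_0$ for the set with $s=(0,\dots,0)$. Complementing blocks shows that $|Z_s|=|Z_0|$. Let $W$ be the set of $z$ with $|x_e(z)|\le2L_e$ for all~$e$. Since $M\ge4L^2$, every integer $x$ with $|x|\le L$ satisfies
\[\binom M{M/2+x}\ge\Big(1-\frac{2x^2}M\Big)\binom M{M/2}\ge\frac12\binom M{M/2}.\]
It follows that
\begin{equation}
\label{eq-sizes}
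|Z_0|\ge\frac{2^{NM}}{(M+1)^N},\qquad|W|\le10^N|Z_0|,\qquad\Pr_{z\in Z_0}[x_e(z)=x]\le\frac2{L_e}\ \text{ for all $e$ and $x$}.
\end{equation}

\medskip\noindent\textbf{Step 2: ballots as vectors.}
By adding trivial ballots, we may assume that all leaves of $\Pi$ have depth~$t$. For the analysis only, append to each leaf $N$ ballots whose tallies are $\sum_\ell z_{e,\ell}$ for $e=1,\dots,N$. Discard the nodes reached by no~$z$. The extended tree has height at most $2N$, and at most $(NM+1)^{2N}$ internal nodes.

Each tally is an affine function of $z$ in which every bit has coefficient $-1$, $0$, or~$1$. For each $e$, we choose sets $U_e(u)$ of bits of block $e$, going down from the root. The set $U_e(u)$ is a largest subset of the parent's set (of the whole block, if $u$ is the root) on which the coefficient of the ballot at $u$ is constant. Call this constant $a_e(u)$. Then $|U_e(u)|\ge M/9^N$ and $a(u)\in\{-1,0,1\}^N$. Since the sets are nested, we have the following.
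\begin{quote}
$(*)$ Suppose that $z$ is changed only inside $U_1(u),\dots,U_N(u)$, and $x(z)$ changes by~$v$. Then the tally at each ancestor $u'$ of $u$ changes by $a(u')\cdot v$.
\end{quote}

The \emph{pivots} of a subspace of $\mathbb Q^N$ are the positions of the first nonzero entries of its nonzero vectors. Their number is the dimension of the subspace. Let $K(u)$ be the span of the vectors $a(u')$ over the proper ancestors $u'$ of~$u$. If $a(u)\notin K(u)$, then adding $a(u)$ creates exactly one new pivot~$e$, and we say that $u$ \emph{opens}~$e$. The appended ballots supply all unit vectors. Thus each $e\in[N]$ is opened exactly once on every path from the root to a leaf.

If $u$ opens $e$, there is an integer vector $v=v(u)$ orthogonal to $K(u)$ such that
\begin{equation}
\label{eq-v}
L_e-H<v_e\le L_e,\qquad|v_p|\le HL_e\ \text{ for }p<e,\qquad v_p=0\ \text{ for }p>e.
\end{equation}
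To see this, let the rows of a matrix $A$ be a basis of $K(u)$ chosen from the vectors $a(u')$. Its pivot columns form a nonsingular matrix, whose determinant has absolute value $\Delta\in[1,H]$. Column $e$ is not a pivot column, so it is a combination of the pivot columns to its left. By Cramer's rule, $\ker A$ contains an integer vector $w$ with $w_e=\Delta$, with $|w_p|\le H$ for $p<e$, and with $w_p=0$ for $p>e$. (If $K(u)=\{0\}$, take $\Delta=1$ and the $e$-th unit vector.) Put $v=\lfloor L_e/\Delta\rfloor w$. Note that all entries of $v$ have absolute value at most~$L$.

\medskip\noindent\textbf{Step 3: corrections.}
Let $u$ open a coordinate, and write $U_p=U_p(u)$. A \emph{cell} of $u$ is a set of profiles obtained by fixing all bits outside $U_1,\dots,U_N$ and the number $k_p$ of ones in each~$U_p$. The set $W$ is a union of cells. By~$(*)$, so is the set of profiles that reach~$u$.

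Map as many elements as possible of each cell injectively into the cell with the same outside bits and with counts $k+v(u)$. Together these maps form a partial injection~$\varphi_u$. It adds $v(u)$ to $x(z)$. By~$(*)$, it sends profiles that reach $u$ to profiles that reach~$u$.

Call a cell \emph{balanced} if $\big|k_p-|U_p|/2\big|\le\beta|U_p|$ for all~$p$. The size of a cell is $\prod_p\binom{|U_p|}{k_p}$. Starting from a balanced cell, pass from $k$ to $k+v(u)$ by at most $NL$ unit steps. Since $L\le\beta|U_p|$, each step multiplies the size by at least $(\frac12-2\beta)/(\frac12+2\beta)\ge1-8\beta$. So $\varphi_u$ is undefined on at most an $8\beta NL$ fraction of each balanced cell. By Hoeffding's inequality, the unbalanced cells of $u$ contain at most $2N\exp(-2M/Y)\,2^{NM}$ profiles in total.

\medskip\noindent\textbf{Step 4: the algorithm.}
Draw $z$ uniformly from $Z_0$, and start at the root. At a node $u$, do the following.
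\begin{itemize}
\item If $u$ opens $e$, learn $s_e$ by a comparison. If $s_e=1$, replace $z$ by $\varphi_u(z)$, and \emph{fail} if this is undefined.
\item Move to the child of $u$ given by the tally on the current $z$.
\end{itemize}
The algorithm stops after $t$ nodes, having made at most $t$ comparisons, and outputs the $t$ tallies. In the analysis, we let it continue to a leaf of the extended tree. The current profile always reaches the current node. Hence, if the extended run does not fail, the output is the transcript of $\Pi$ on the final profile~$z^*$.

\medskip\noindent\textbf{Step 5: the distribution of $z^*$.}
Fix $s$. The update performed at a given depth is a partial injection on profiles, since it preserves the node reached at that depth and is injective for each such node. Thus runs that start from different profiles never merge.

Each coordinate is opened once. So, by~\eqref{eq-v}, all profiles met during a run lie in~$W$, and a run that starts from $z$ and does not fail satisfies, for every $p$,
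\begin{equation}
\label{eq-drift}
\big|x_p(z^*)-x_p(z)-s_p(L_p+1)\big|\le H+H\sum_{e>p}L_e\le\frac{NHL_p}{\Lambda}\le\frac{\delta L_p}{8N}.
\end{equation}

As runs do not merge, the number of runs that fail at a given depth is at most the number of profiles in $W$ on which the update at that depth is undefined. By Step~3, the total number of failing runs is at most
\[2N\cdot8\beta NL\,|W|+(NM+1)^{2N}\cdot2N\exp(-2M/Y)\,2^{NM}.\]
By~\eqref{eq-M}, \eqref{eq-sizes}, and the choice of $\beta$, each of the two terms is at most $\frac\delta4|Z_0|$.

By~\eqref{eq-drift}, a run that does not fail ends in $Z_s$ unless, for some $p$, its initial value $x_p(z)$ is among the $\lfloor\delta L_p/(8N)\rfloor$ smallest or largest integers of $[-L_p,-1]$. By~\eqref{eq-sizes}, this has probability at most $\sum_p2\cdot\frac{\delta L_p}{8N}\cdot\frac2{L_p}=\frac\delta2$.

Therefore $z\mapsto z^*$ maps at least $(1-\delta)|Z_0|$ elements of $Z_0$ injectively into~$Z_s$. Extend this injection to a bijection $\psi:Z_0\to Z_s$. Then $\psi(z)$ has distribution $\mu_T$, and with probability at least $1-\delta$ the algorithm outputs the transcript of $\Pi$ on~$\psi(z)$.
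\end{proof}

The loss $\delta$ can be removed altogether.

\begin{theorem}
\label{thm-exact}
For every tournament rule $f$ on $m$ candidates and every $\epsilon\in[0,1)$, there is $n_0$ such that $\bal_\epsilon(f,n)=\cmp_\epsilon(f)$ for all $n\ge n_0$. For $\epsilon=0$, one can take $n_0=m^{O(m^4)}$.
\end{theorem}

\begin{proof}
We may assume that $t=\cmp_\epsilon(f)-1$ is nonnegative. There are finitely many deterministic algorithms with at most $t$ comparisons. The least worst-case error $\epsilon'$ of a mixture of them is therefore attained, and so $\epsilon'>\epsilon$. Apply Theorem~\ref{thm-sim} with some $\delta<\epsilon'-\epsilon$, and let $n\geq n_0$. Suppose that a randomized procedure of length $t$ has error at most~$\epsilon$. The distributions $\mu_T$ do not depend on the procedure, so we can draw its coins and simulate the resulting deterministic procedure. This computes $f$ with $t$ comparisons and error at most $\epsilon+\delta<\epsilon'$, a contradiction.

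If $\epsilon=0$, each deterministic algorithm with $t$ comparisons errs on at least one of the $2^N$ tournaments. Hence $\epsilon'\ge2^{-N}$, and $\delta=2^{-N-1}$ gives $n_0=m^{O(m^4)}$.
\end{proof}

Together with Lemma~\ref{lem-cmp}, this yields our main lower bound.

\begin{corollary}
\label{cor-main}
There is $n_0=m^{O(m^4)}$ such that $\bal_0(\tsmr,n)=\binom m2$ for all $n\ge n_0$. For $0\leq\epsilon<\frac12$ and $n$ sufficiently large in terms of $m$ and $\epsilon$, we have $\bal_\epsilon(\tsmr,n)\ge(\frac12-\epsilon)\binom m2$.
\end{corollary}

A round in which each voter picks one of $h$ options, and all totals are announced, can be replaced by $h-1$ ballots. In large electorates, a deterministic procedure for TSMR thus needs at least $\binom m2/(h-1)$ such rounds. In particular, asking the voters to rank a constant number of candidates in each round still requires $\Omega(m^2)$ rounds.

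\subsection{Electorates of Any Size}
Theorem~\ref{thm-exact} needs some assumption on $n$, because in a small committee one tally can do the work of many comparisons.

\begin{lemma}[$\bigstar$]
\label{lem-weigh}
If $2\le n\le m$, there are $O(nm\log m/\log n)$ fixed ballots, each putting the same question to all voters, whose tallies determine the multiset of votes.
\end{lemma}

The matching lower bound needs many different margin patterns from few votes. We write $\mathbf 1_S$ for the indicator vector of $S$, and we allow prefixes to be empty.

\begin{lemma}[$\bigstar$]
\label{lem-prefix}
Let $d$ be sufficiently large and let $1\le k\le d$. There are linear orders $\sigma_1,\dots,\sigma_k$ on a set $A$ of size $d$ such that
\[X=\{\mathbf 1_{S_1}+\dots+\mathbf 1_{S_k}: S_i\text{ is a prefix of }\sigma_i\text{ for each }i\}\]
has at least $d^{k/9}$ elements.
\end{lemma}

\begin{theorem}
\label{thm-all}
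For all $n,m\ge2$, with absolute implied constants,
\[\bal_0(\tsmr,n)=\Theta\Big(\min\Big\{m^2,\ \frac{nm\log m}{\log n}\Big\}\Big).\]
\end{theorem}

\begin{proof}
For $n\le m$, the upper bound follows from Lemma~\ref{lem-weigh} and the trivial bound~$N$. For $n>m$, the minimum is $\Theta(m^2)$, so the trivial bound suffices.

For the lower bound, we may assume that $m$ is large, as one ballot is always needed. Let $A$ consist of the first $d=\lfloor m/2\rfloor$ candidates, and let $B=C\setminus A$, with $\overrightarrow B$ in agenda order. Let $k=\min\{d,\max\{1,\lfloor n/4\rfloor\}\}$. Take $\sigma_1,\dots,\sigma_k$ and $X$ from Lemma~\ref{lem-prefix}, and fix for each $x\in X$ prefixes $S_1(x),\dots,S_k(x)$ that represent it.

Given $\mathbf x=(x^b)_{b\in B}$ and $\mathbf y=(y^b)_{b\in B}$ in $X^B$, we create three groups of votes.
\begin{itemize}
\item For each $i\in[k]$, one vote orders $A$ by $\sigma_i$, and inserts each $b\in B$ so that the members of $A$ above $b$ are those of $S_i(x^b)$.
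\item For each $i\in[k]$, one vote orders $A$ by the reverse of $\sigma_i$, and inserts each $b\in B$ so that the members of $A$ above $b$ are those of $A\setminus S_i(y^b)$.
\item If $n\ge4$, there are also $k$ votes $\overrightarrow A\,\overleftarrow B$ and $k$ votes $\overleftarrow B\,\overrightarrow A$.
\end{itemize}
Candidates inserted at the same place follow the agenda. We extend the profile to $n$ votes by Observation~\ref{obs-pad}.

Let $a\in A$ and $b\in B$. Exactly $k+x^b_a-y^b_a$ of the first $2k$ votes rank $a$ above $b$, and the third group is split evenly. Hence $a\to b$ if and only if $x^b_a>y^b_a$. We claim that, with $\le$ denoting the coordinatewise order,
\begin{equation}
\label{eq-win}
\text{the TSMR winner lies in }A\iff x^b\not\le y^b\text{ for all }b\in B.
\end{equation}
The left side says that every $b\in B$ is entered by a forward arc. The right side says that every $b\in B$ is entered by an arc from~$A$. If $n\ge4$, these are equivalent because the third group rules out forward arcs inside~$B$. If $n\le3$, an arc is forward exactly when both constructed votes prefer the earlier candidate, so the forward arcs form a transitive relation. Tracing entering forward arcs from $b$ until we reach $A$ then proves the equivalence.

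Let $F$ be the $0/1$ matrix with rows $\mathbf x$ and columns $\mathbf y$ that records whether the winner lies in~$A$. By~\eqref{eq-win}, $F$ is the $|B|$-th Kronecker power of $\mathbf J-D$. Here $\mathbf J$ is the all-ones matrix on $X\times X$, and $D$ is the $0/1$ matrix of the relation $x\le y$. In a linear extension of $\le$, the matrix $D$ is triangular with unit diagonal. Hence $\operatorname{rank}F\ge(|X|-1)^{|B|}$.

Now take a procedure of length $t$. Classify the pairs $(\mathbf x,\mathbf y)$ by recording, for each ballot held, the numbers of yes answers in the first group and in the second group. There are at most $(k+1)^{2t}$ classes. All other votes are fixed, so the record determines the ballots held and the outcome. The first group depends only on $\mathbf x$ and the second only on $\mathbf y$. Thus each class is a product of a set of rows and a set of columns, on which $F$ is constant. This gives $\operatorname{rank}F\le(k+1)^{2t}$, and so
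\[t\ge\frac{|B|\log(|X|-1)}{2\log(k+1)}=\Omega\Big(\frac{km\log m}{\log(k+1)}\Big).\]
Since $k=\Theta(\min\{n,m\})$, the theorem follows.
\end{proof}

A \emph{roll call} is a ballot in which the chair learns every individual answer.

\begin{corollary}
\label{cor-roll}
For all $n,m\ge2$, the optimal deterministic number of roll calls for TSMR is $\Theta(m\log m)$.
\end{corollary}

\begin{proof}
All voters can spell out their rankings in $\lceil\log m!\rceil$ roll calls. For the lower bound, use the preceding construction with $k=1$. The record then determines every individual answer, so the same count applies.
\end{proof}

\section{Sophisticated Voters}
\label{sec-soph}
So far, a voter's answers have depended only on her own ranking. Voters who know one another's preferences and look ahead can convey much more.

A \emph{voting tree} is a finite rooted binary tree whose leaves are labeled by candidates, with repetitions allowed. An odd number of voters start at the root, and repeatedly choose a child by majority until they reach a leaf. The height of the tree is thus the worst-case number of ballots. The outcome of sophisticated voting is obtained by backward induction~\cite{Farquharson,MN}. The \emph{value} of a leaf is its label. The value of an internal node is the majority winner between the values of its children, or their common value if they agree. A tree \emph{implements} TSMR if, for every tournament, the value of its root is the TSMR winner. Recall that every tournament arises from some odd number of voters~\cite{McGarvey}.

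Consider the following procedure.
\begin{quote}
The assembly votes on striking the last remaining candidate from the agenda. It repeats this until such a motion fails or only two candidates remain. It then votes on accepting the remaining candidates one at a time, in agenda order, as in the successive procedure.
\end{quote}

\begin{theorem}
\label{thm-tree}
For $m\ge3$, the tree of this procedure has height $m$ and implements TSMR. No voting tree of smaller height implements TSMR.
\end{theorem}

\begin{proof}
Write $g\cdot g'$ for the tree whose root has the subtrees $g$ and $g'$. The successive procedure on $c_1,\dots,c_j$ is the tree
\[r_j=(\cdots((c_j\cdot c_{j-1})\cdot c_{j-2})\cdots)\cdot c_1\]
(cf.~\cite{Miller}). Our procedure is $g_m$, where $g_2=r_2$ and $g_j=g_{j-1}\cdot r_j$ for $j\geq3$. As $r_j$ has height $j-1$, the tree $g_j$ has height $j$ for $j\ge3$.

If $r_j$ has value $c_i$, then $c_i$ has defeated $c_{i-1},\dots,c_1$, so it is a source. If $c_j$ is a source, then $r_j$ has value~$c_j$. Hence the values of $r_2,\dots,r_m$ are all sources, and the last source is among them. The last source defeats every other source, so it is the value of~$g_m$.

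For the lower bound, suppose that a tree of height at most $m-1$ implements TSMR. Let $T$ be the tournament whose forward arcs are exactly $c_i\to c_{i+1}$ for $i\in[m-1]$. Its winner is~$c_1$. Under $T$, the index of the value drops by at most one from a node to its parent. Therefore every leaf labeled $c_m$ has depth $m-1$, and the node at depth $i$ on its path has value~$c_{i+1}$.

There is such a leaf, since $c_m$ wins in some tournament. There cannot be two: their lowest common ancestor would have value $c_{i+1}$ for some $i$, while both of its children would have value~$c_{i+2}$. Let $\theta_1,\dots,\theta_{m-1}$ be the subtrees hanging off the path to the unique such leaf, listed from the root down. None of them contains $c_m$, and $\theta_i$ has value $c_i$ under~$T$.

We claim that all leaves of $\theta_i$ are labeled~$c_i$. Otherwise, some $c_j$ with $j\ne i$ occurs in both $\theta_i$ and~$\theta_j$. Take a tournament on $c_1,\dots,c_{m-1}$ in which $c_j$ defeats everyone else. Both subtrees then have value $c_j$, so some $c_\ell$ with $\ell<m$ is the value of none of $\theta_1,\dots,\theta_{m-1}$. Let $c_m$ lose to $c_\ell$ and defeat all others. The tree elects $c_m$, which is not a source. This proves the claim.

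It follows that the tree always has the same value as~$r_m$. Obtain $T'$ from $T$ by exchanging the names of $c_1$ and~$c_2$. The sources of $T'$ are $c_1$ and $c_2$, so TSMR elects~$c_2$. In $r_m$, however, $c_3$ emerges from $c_m,\dots,c_3$, defeats $c_2$, and loses to~$c_1$. The tree elects $c_1$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec-con}
Whether TSMR can be run in linearly many ballots depends on how the voters behave. With an odd number of sophisticated voters, a procedure only one ballot longer than the classical ones suffices. With at least two sincere voters, no deterministic procedure is linear, and in large electorates none is shorter than holding all pairwise contests. These bounds count ballots, and do not rule out faster algorithms for a profile that is given in full.

The threshold $m^{O(m^4)}$ for the exact bound is far above the range $n\ge m$ in which Theorem~\ref{thm-all} gives a quadratic bound. We do not know whether Theorem~\ref{thm-exact} holds with polynomially many voters, nor whether the bound of Theorem~\ref{thm-all} holds for randomized procedures. It would also be interesting to know how much information about one another the voters need before linearly many ballots suffice.

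\section*{Appendix: Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem-weigh}]
Represent a multiset of votes by its vector of multiplicities in $\mathbb Z^{m!}$. The difference of two distinct multisets of $n$ votes has $r$ nonzero entries, for some $2\le r\le2n$, all of them in $[-n,n]$. For each $r$, there are at most $(2n\cdot m!)^r$ such differences.

Choose a uniformly random set $Q$ of linear orders, and ask every voter whether her vote lies in~$Q$. The two multisets give the same tally exactly when their difference sums to zero over~$Q$. By Erd\H os's Littlewood--Offord inequality~\cite{Erdos}, a uniformly random subset sum of $r$ nonzero reals takes any given value with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$. Take $t$ independent ballots, where
\[t=\Big\lceil\max_{2\le r\le2n}\frac{2r\log(4n\cdot m!)}{\log r}\Big\rceil=O\Big(\frac{nm\log m}{\log n}\Big).\]
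The probability that some difference goes undetected is at most $\sum_{r=2}^{2n}(2n\cdot m!)^rr^{-t/2}\le\sum_{r\ge2}2^{-r}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-prefix}]
If $k\le\sqrt d$, choose $k$ disjoint subsets of $A$ of size $\lfloor d/k\rfloor$, and let $\sigma_i$ begin with the $i$-th subset. The prefixes contained in these subsets give $(\lfloor d/k\rfloor+1)^k\ge d^{k/2}$ different sums.

Let $k>\sqrt d$, and put $q=\lfloor\sqrt k\rfloor$, which is at least $4$ for large~$d$. For all $i\in[k]$ and $a\in A$, choose a level $\lambda_i(a)\in[q]$ uniformly and independently. Let $\sigma_i$ sort $A$ by increasing $\lambda_i$, with ties broken arbitrarily. Each $u\in[q]^k$ gives a vector $x(u)\in X$, namely
\[x(u)_a=|\{i\in[k]:\lambda_i(a)\le u_i\}|.\]

Draw $u,u'\in[q]^k$ uniformly and independently. They agree in more than $k/2$ positions with probability at most $2^kq^{-k/2}=(4/q)^{k/2}$. Now fix $u$ and $u'$ that differ in at least $k/2$ positions. For each $a$, the difference $x(u)_a-x(u')_a$ is a sum of at least $k/2$ independent variables. Each of them takes two consecutive integer values, both with probability at least~$1/q$. The variance $\nu$ of the sum is thus at least $k/(4q)\ge q/4$.

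For $p\in[0,1]$ and $|\xi|\le\pi$, we have
\[|1-p+p\,\mathrm e^{\mathrm i\xi}|=\big(1-4p(1-p)\sin^2(\xi/2)\big)^{1/2}\le\exp\big(-2p(1-p)\xi^2/\pi^2\big).\]
By Fourier inversion, the sum is zero with probability at most
\[\frac1{2\pi}\int_{-\infty}^{\infty}\exp(-2\nu\xi^2/\pi^2)\,d\xi\le\nu^{-1/2}\le(4/q)^{1/2}.\]
These events are independent over the $d\ge k$ elements $a\in A$. Altogether, over the choice of the levels, $u$, and $u'$, we get $\Pr[x(u)=x(u')]\le2(4/q)^{k/2}$.

Fix levels for which this inequality holds. Two independent samples from a distribution on $X$ coincide with probability at least $1/|X|$, so $|X|\ge\frac12(q/4)^{k/2}$. Since $q\ge d^{1/4}-1$, this is at least $d^{k/9}$ for large~$d$.
\end{proof}

\end{document}
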